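\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ch}{\mathsf{T}}

\title{Convolutional and Residual Networks Contain Lottery Tickets\\
Without a Tuned Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random network of depth $L+1$ can be pruned to approximate a convolutional or residual target of depth $L$. For activation functions such as tanh, sigmoid and GELU, the known proofs tune the initialization to the error $\epsilon$: one layer shrinks and the next one blows up as $\epsilon\to0$. We remove this requirement. With independent weights from $U[-1,1]$, a squared logarithmic width factor in the first layer and a logarithmic factor elsewhere suffice, for all targets at once. The square is necessary. For one-layer tanh and sigmoid targets, the required width at initialization scale $\sigma$ is $\Theta(\log^2(1/\epsilon)/\log(e/\sigma))$.
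\end{abstract}

\section{Introduction}
A strong lottery ticket (LT) is a subnetwork of a random network that approximates a given target with no change to the surviving weights \citep{zhou,ramanujan}. \citet{conv} proved that convolutional and residual networks contain such tickets if they are one layer deeper and logarithmically wider than the target. Her theorem covers many activation functions, but for curved ones it rests on a strong hypothesis. The first layer is drawn at a scale $\sigma$ at which the activation is essentially linear, and the second layer at scale $1/\sigma$. For tanh this means $\sigma=O(\sqrt\epsilon)$, and $\sigma$ also decays exponentially with the depth. Sigmoids need, in addition, weights that come in exactly opposite pairs. Starting from ordinary weights, one would have to rescale them by factors that depend on $\epsilon$.

This leaves open what pruning alone achieves in a tanh network with weights of order one. Each neuron then has a nonlinear part of order one, and these parts must cancel to precision $\epsilon$ on a whole interval of inputs. We show that a mask can arrange this cancellation, and we determine its cost.

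\subsection{Contributions}
1) We prove the $(L+1)$-existence theorem for convolutional and residual networks under the fixed initialization $U[-1,1]$. For tanh, sigmoid, softplus, GELU and SiLU, only the first layer pays a second logarithmic factor.
2) We cover every Lipschitz activation that is not constant on $(-1,1)$. The overhead is polylogarithmic if it is analytic and nonconstant on some subinterval.
3) We give a trade-off between width and scale. At small scales it returns logarithmic width, now with independent weights for sigmoids as well.
4) We prove a matching lower bound for tanh and sigmoid. Hence the logarithmic width of \citet{conv} is false at a fixed initialization.
5) As our main tool, we solve a random subset sum problem in a space of polynomials.

\subsection{Related Literature}
\citet{malach} proved the first existence theorem, and \citet{pensia} and \citet{orseau} made the dependence on $1/\epsilon$ logarithmic. The use of Lueker's subset sum theorem \citep{lueker} is due to \citet{pensia}, who also gave a logarithmic lower bound for two layers. Later work treats convolutions \citep{dacunha}, equivariant layers \citep{ferbach} and quantized weights \citep{kumar}, all for ReLUs. The closest results are those of \citet{conv,most}. We take from them the layout of the construction: univariate filters in the first layer, and blocks of copies and constant channels afterwards. Both papers linearize the activation by tuning the scale, and \citet{kumar} refer to that method for activations other than ReLU. Without tuning, one can match target neurons directly, at a width polynomial in $1/\epsilon$ \citep{plant}. We know of no earlier polylogarithmic bound for tanh or sigmoid at a fixed initialization.

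Our problem is a subset sum problem in growing dimension $D$. \citet{becchetti} cover a cube with $O(D^3\log(1/\epsilon)\log(D/\epsilon))$ Gaussian vectors. Fourier analysis of random signed sums and subset sums appears in \citet{hoberg} and \citet{borst}, and we start from the same product formula. Their theorems do not apply to our vectors, which lie on a two-dimensional surface. We combine the formula with a planting argument in the spirit of \citet{achlioptas} and with the Remez inequality. Obtaining $x$ by differentiating $\phi(ux+b)$ in $u$, after smoothing in $b$ if necessary, is classical \citep{leshno,mhaskar}.

\section{Background and notation}
We write a convolution as $W*x=\sum_q W_q\,\mathcal S_qx$. At each output position, the tap $\mathcal S_q$ returns one entry of $x$ or the padding value $0$. This includes all dimensions and strides, and also dense layers. We assume that every layer has a tap $q_0$, usually the central one, that never returns padding.

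A target $f_t$ has $c_l$ channels in layer $l=0,\dots,L$ and computes
\begin{equation}\label{eq:net}
x^{(l)}_i=\phi\Big(\sum_j W^{(l)}_{ij}*x^{(l-1)}_j+b^{(l)}_i\Big)
+\sum_{k=1}^{l-1}\sum_j M^{(l,k)}_{ij}*x^{(k)}_j .
\end{equation}
The architecture specifies whether a skip connection $M^{(l,k)}$ is absent, is the identity, or is a filter with free entries. Inputs and free parameters lie in $[-1,1]$. The function $\phi$ is $T$-Lipschitz and not identically zero on $[-1,1]$. Let $N_l\ge2$ count the free parameters and the identity connections in layer $l$ of \eqref{eq:net}. For $\epsilon,\delta\in(0,1)$ put
\[
\Lambda=\log\frac1{\epsilon\delta}+\sum_{l=1}^L\log(LN_l).
\]
For targets without zero parameters and with $N_l\ge L$, this is the order of the largest logarithmic factor in \citet[Thm.~3.2]{conv}.

The source network $f_0$ has depth $L+1$. Its first layer has $(c_0+1)n$ channels, filters of size and stride one, and an activation $\phi_0$, which may equal $\phi$. Its layer $l+1$ has the activation, filter shapes and skip connections of target layer $l$. That layer has $(c_l+1)m$ channels, labelled $(i,s)$ with $0\le i\le c_l$ and $1\le s\le m$. Output $i$ is read from channel $(i,1)$ of the last layer. We write $f_\epsilon\subset f_0$ if $f_\epsilon$ results from setting parameters of $f_0$ to zero. Identity connections are never pruned.

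\begin{assumption}[Parameter initialization at scale $\sigma$]\label{as:init}
Let $0<\sigma\le1$. The parameters of $f_0$ are independent. Weights and biases in layer 1 follow $U[-\sigma,\sigma]$, weights in layer 2 follow $U[-1/\sigma,1/\sigma]$, and all other weights follow $U[-1,1]$. All other biases are zero.
\end{assumption}

Our main interest is $\sigma=1$. We write $[n]=\{1,\dots,n\}$, $|E|$ for Lebesgue measure, and $\norm p=\max_{[-1,1]}|p|$ for a real polynomial $p$. The positive constants $C,c$ may change from line to line and depend at most on $\phi$ and $\phi_0$.

\paragraph{Subset Sum Approximation}
Earlier constructions ask a subset sum to match one number. We need one subset to satisfy many linear conditions together.

\begin{theorem}[Subset sum approximation of a derivative]\label{thm:deriv}
There are absolute constants $C,c>0$ with the following property. Let $D\ge2$ and $n\ge CD^2$, and let $u_i,v_i\sim U[-1,1]$, $i\in[2n]$, be independent. With probability at least $1-8e^{-cn/D}$, for every $|w|\le cn/D^2$ there is $S\subset[2n]$ such that
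\[
\Big|\sum_{i\in S}v_ip(u_i)-wp'(0)\Big|\le e^{-cn/D}\norm p
\qquad\text{for all polynomials $p$ of degree less than $D$.}
\]
\end{theorem}

The proof is in Appendix~\ref{app:subset}. It considers a smoothed density of all subset sums along the line that contains the targets. A symmetry argument shows that this density is not too small near the origin. Fourier analysis shows that it is very close to a polynomial along the line. Such a function can vanish only on a small set, and two independent samples then reach the entire segment.

\paragraph{Activation Functions}
The regularity of $\phi_0$ determines a block size $n_*(\lambda)$ for precision $e^{-\lambda}$.

\begin{assumption}[Activation function (first layer)]\label{as:act}
The function $\phi_0$ is Lipschitz, and one of the following cases holds. In cases (b)--(d) we take $\sigma=1$.
\begin{center}
\begin{tabular}{lll}
\toprule
Case & Condition on $\phi_0$ & $n_*(\lambda)$\\
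\midrule
(a) & analytic at $0$, with $\phi_0'(0)\ne0$ & $\lambda^2/\log(e/\sigma)$\\
(b) & a nonconstant polynomial on an open subinterval of $(-1,1)$ & $\lambda$\\
(c) & analytic and nonconstant on an open subinterval of $(-1,1)$ & $\lambda^3$\\
(d) & nonconstant on $(-1,1)$ & $e^{10\lambda}$\\
\bottomrule
\end{tabular}
\end{center}
\end{assumption}

Case (a) contains tanh, sigmoid, softplus, GELU and SiLU. Case (b) contains ReLU, Leaky ReLU and ELU, and also $|x|$, which \citet{most} excludes. Case (c) adds softsign, cosine and the Gaussian.

\section{Existence Results}
Convolutions are linear, so each term of \eqref{eq:net} can be approximated separately. The difficult terms belong to the first target layer, since the input passes through $\phi_0$ before it meets them.

\subsection{Two Layers for One}
Consider a block of neurons $\phi_0(u_sx)$ that read the same input $x$. In case (a), the function $u\mapsto\phi_0(ux)$ agrees near $0$ with a polynomial of degree $O(\lambda)$ up to error $e^{-\lambda}$. Its derivative at $0$ is $\phi_0'(0)x$. The subset in Theorem~\ref{thm:deriv} does not depend on the polynomial, so it extracts this derivative for all $x$ at once.

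\begin{theorem}[Approximation of one parameter]\label{thm:block}
Let Assumption~\ref{as:act} hold, and let $\lambda\ge C$, $\sigma\ge e^{-\lambda}$ and $n\ge Cn_*(\lambda)$. Let $u_s,b_s,v_s\sim U[-1,1]$, $s\in[n]$, be independent. Put $\iota=0$ in case (a) and $\iota=1$ otherwise. Each of the following events has probability at least $1-e^{-\lambda}$.
\begin{itemize}
\item[(W)] For every $w\in[-1,1]$ there is $S\subset[n]$ with
\[
\sup_{|x|\le2}\Big|\sum_{s\in S}\frac{v_s}\sigma\,\phi_0\big(\sigma(u_sx+\iota b_s)\big)-wx\Big|\le e^{-\lambda}.
\]
\item[(B)] For every $w\in[-1,1]$ there is $S\subset[n]$ with
$\big|\sum_{s\in S}\frac{v_s}\sigma\,\phi_0(\sigma b_s)-w\big|\le e^{-\lambda}$.
\end{itemize}
\end{theorem}

Appendix~\ref{app:block} contains the proof. The intercept $\phi_0(0)$ is just one more Taylor coefficient to cancel, which is why paired weights are no longer needed.

\subsection{$(L+1)$-Construction}
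With Theorem~\ref{thm:block} we create $m$ approximate copies of each channel of the first target layer. From there on, scalar subset sums turn the copies of one layer into copies of the next.

\begin{theorem}[LT existence ($(L+1)$-construction)]\label{thm:main}
Fix a target architecture and $\epsilon,\delta\in(0,1)$. Let Assumptions~\ref{as:init} and~\ref{as:act} hold with $e^{-\Lambda}\le\sigma\le1$. Suppose that
\[
m\ge C\Lambda\qquad\text{and}\qquad
n\ge\begin{cases}
C\Lambda^2/\log(e/\sigma)&\text{in case (a)},\\
C\Lambda&\text{in case (b)},\\
C\Lambda^3&\text{in case (c)},\\
e^{C\Lambda}&\text{in case (d)}.
\end{cases}
\]
Then, with probability at least $1-\delta$, for every target $f_t$ of this architecture there is $f_\epsilon\subset f_0$ with
\[
\sup_{\norm x_\infty\le1}\norm{f_t(x)-f_\epsilon(x)}_\infty\le\epsilon .
\]
\end{theorem}

We prove this in Appendix~\ref{app:main}, where we also extend it to standard normal weights. The factor $n$ multiplies only $c_0+1$, which is four for color images. In case (a) with $\sigma=1$, the maximal width therefore stays $O(\Lambda\max_lc_l)$ whenever $\max_lc_l\ge c_0\Lambda$. At the other end of the range, $\sigma=e^{-\Theta(\Lambda)}$ gives $n=O(\Lambda)$, as in \citet{conv}.

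\subsection{A Matching Lower Bound}
Case (a) cannot be improved in general, even for one fixed target neuron.

\begin{theorem}[Necessary width]\label{thm:lower}
Let $\phi$ be tanh or the logistic sigmoid, let $f_t(x)=\phi(x/2)$ on $[-1,1]$, and let
\[
f_0(x)=\phi\Big(\sum_{i=1}^n\frac{v_i}\sigma\,\phi\big(\sigma(u_ix+b_i)\big)\Big)
\]
with independent $u_i,b_i,v_i\sim U[-1,1]$. There are absolute constants $c,\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$, $\epsilon^c\le\sigma\le1$ and
\[
n\le c\,\frac{\log^2(1/\epsilon)}{\log(e/\sigma)},
\]
then with probability at least $0.99$ no subnetwork of $f_0$ is uniformly within $\epsilon$ of $f_t$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Roughly, a ticket at $\sigma=1$ must match about $\log(1/\epsilon)$ Taylor coefficients, each to about $\log(1/\epsilon)$ bits, while the mask supplies $O(1)$ bits per neuron.

For this architecture and fixed $\delta$ we have $\Lambda=\log(1/\epsilon)+O(1)$. Theorems~\ref{thm:main} and~\ref{thm:lower} thus determine the width up to a constant factor for all $\epsilon^c\le\sigma\le1$. In particular, logarithmic width forces $\sigma\le\epsilon^{\Omega(1)}$.

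\section{Conclusions}
Convolutional and residual networks with smooth activations contain strong LTs under an initialization that is independent of the desired accuracy. For the common smooth activations this costs one more logarithm in one layer. For tanh and sigmoid the cost is unavoidable, which separates them from ReLU.

Some questions remain. Our lower bound concerns one-layer targets, so additional depth might reduce the width. We do not claim that cases (c) and (d) are sharp, and we have not tried to reduce $\Lambda$ for norm-bounded targets. We do not treat variances that shrink with the fan-in. Finally, our results concern existence: the constants are not optimized, and we give no efficient way to find the masks of the first two layers.

\appendix
\section{Subset Sum Approximation}\label{app:subset}
All constants in this section are absolute, and $\Ch_k$ is the Chebyshev polynomial of degree $k$. The Remez inequality \citep[Sec.~5.1]{borwein} states that, if $\deg p\le k$ and $E\subset[-1,1]$ has positive measure, then
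\begin{equation}\label{eq:remez}
\norm p\le\Ch_k\Big(\frac4{|E|}-1\Big)\sup_E|p|\le\Big(\frac8{|E|}\Big)^k\sup_E|p|.
\end{equation}
M.~Riesz's interpolation formula \citep[Ch.~X]{zygmund} implies that a trigonometric polynomial $g$ of degree at most $D$ satisfies
\begin{equation}\label{eq:riesz}
|g'(0)|\le D\max_{j\in[2D]}|g(\theta_j)|,\qquad\theta_j=\frac{(2j-1)\pi}{2D}.
\end{equation}
We also use Bernstein's inequality. If independent centered variables are bounded by $b$ and have total variance at most $V$, their sum exceeds $t$ with probability at most $\exp(-t^2/(2V+2bt/3))$.

\subsection{Covering a Segment}
Let $Y$ be a random vector in $\R^D$ and let $v\sim U[-1,1]$ be independent of it. Let $X_i=v_iY_i$ be independent copies of $vY$, and define
\[
X_S=\sum_{i\in S}X_i,\qquad\psi(\xi)=\E\min\{1,\ip\xi Y^2\}.
\]
For $\eta>0$, let $K$ be the product of $D$ triangular densities on $[-\eta,\eta]$. Its Fourier transform satisfies $0\le\widehat K\le1$ and $\int\widehat K=(2\pi/\eta)^D$.

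\begin{lemma}[Segment covering]\label{lem:segment}
Let $z\in\R^D$, $B\ge1$, $R\ge2\eta\sqrt D$ and $C_0=56\cdot300$. Let $V$ be the volume of a Euclidean ball of radius $R$ in $\R^D$. Suppose that
\begin{itemize}
\item[(i)] $\PP(\norm{X_{[n]}}_2>R)\le e^{-B}$;
\item[(ii)] $V\int\widehat K(\xi)e^{-n\psi(\xi)/56}\,d\xi\le e^B$;
\item[(iii)] $n\psi(\xi)\ge C_0B$ whenever $|\ip\xi z|>B$.
\end{itemize}
Then, with probability at least $1-8e^{-B}$, for every $w\in[-1,1]$ there is $S\subset[2n]$ with $\norm{X_S-wz}_\infty\le4\eta$.
\end{lemma}

\begin{proof}
Draw $G$ independently with density $K$, and put
\[
\nu(y)=2^{-n}\sum_{S\subset[n]}K(y-X_S),\qquad F(t)=V\nu(G+tz).
\]
If $F(t)>0$, then $\norm{X_S-tz}_\infty\le2\eta$ for some $S\subset[n]$.

\emph{The value at zero.} Condition on all $|v_i|$ and $Y_i$. The signs of the $v_i$ are still uniform, so $Z=G-\frac12X_{[n]}$ has conditional density
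\[
g(y)=2^{-n}\sum_{\zeta\in\{\pm1\}^n}K\Big(y-\frac12\sum_i\zeta_i|v_i|Y_i\Big).
\]
As $S$ varies, $X_S-\frac12X_{[n]}$ runs through these same signed sums. Hence $\nu(G)=g(Z)$. Integrating $g$ over the part of the ball where $g<e^{-B}/V$ gives
\[
\PP\big(\norm Z_2\le R,\ Vg(Z)<e^{-B}\big)\le e^{-B}.
\]
Since $\norm G_2\le R/2$, condition (i) shows that $F(0)\ge e^{-B}$ with probability at least $1-2e^{-B}$.

\emph{High frequencies.} For real $y$ we have
\[
\E\cos^2(vy/2)=\frac12\Big(1+\frac{\sin y}y\Big)\le1-\frac{\min\{1,y^2\}}{14}.
\]
By Cauchy--Schwarz, $\E|\cos(vy/2)|\le1-\min\{1,y^2\}/28$. Independence now gives
\[
\E|\widehat\nu(\xi)|=\widehat K(\xi)\prod_{i=1}^n\E\big|\cos(\ip\xi{X_i}/2)\big|\le\widehat K(\xi)e^{-n\psi(\xi)/28}.
\]
By (ii), (iii) and Markov's inequality, with probability at least $1-2e^{-B}$,
\[
V\int|\widehat\nu|\le e^{2B}\qquad\text{and}\qquad
V\int_{|\ip\xi z|>B}|\widehat\nu|\le e^{-298B}.
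\]
Split the Fourier inversion integral for $F$ at $|\ip\xi z|=B$. This writes $F=F_0+F_1$ with real functions that satisfy $|F_0^{(k)}|\le B^ke^{2B}$ for all $k$ and $|F_1|\le e^{-298B}$.

\emph{The zero set.} Assume that all these bounds hold, and let $E=\{t\in[-1,1]:F(t)=0\}$. Put $r=\lceil100B\rceil$ and let $P$ be the Taylor polynomial of $F_0$ at $0$ of degree $r-1$. On $[-1,1]$,
\[
|F-P|\le e^{-298B}+e^{2B}B^r/r!\le e^{-298B}+e^{2B}(e/100)^r=:\Delta.
\]
If $|E|\ge1/2$, then \eqref{eq:remez} gives $F(0)\le(16^r+1)\Delta$. But $16^r\le e^{281B}$ and $(16e/100)^r\le e^{-80B}$, so this is less than $e^{-B}$, a contradiction. Thus $|E|<1/2$ with probability at least $1-4e^{-B}$.

\emph{Two samples.} The vectors $X_{n+1},\dots,X_{2n}$ yield a second exceptional set $E'$ in the same way. For $|w|\le1$, the points $t$ with $t,w-t\in[-1,1]$ form an interval of length at least $1$. One of them has $t\notin E$ and $w-t\notin E'$. Take the union of the two corresponding subsets.
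\end{proof}

A crude estimate in (ii) gives a version that suffices for most of our uses. For $D=1$ it is a form of Lueker's theorem.

\begin{corollary}\label{cor:crude}
Let $\lambda\ge C$, $D\le e^\lambda$, $e^{-\lambda}\le\kappa\le1$ and $\norm Y_2\le e^\lambda$. Suppose that $\psi(\xi)\ge\kappa$ whenever $|\ip\xi z|>D\lambda$. Given $CD\lambda/\kappa$ samples, with probability at least $1-e^{-\lambda}$, every $wz$ with $|w|\le1$ is within $e^{-\lambda}$ of a subset sum in the maximum norm.
\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:segment} with $B=10D\lambda$, $n=\lceil C_0B/\kappa\rceil\le e^{3\lambda}$, $\eta=e^{-\lambda}/4$ and $R=ne^\lambda$. Conditions (i) and (iii) are immediate. The left side of (ii) is at most $(4\pi R/\eta)^D\le(16\pi e^{5\lambda})^D\le e^B$.
\end{proof}

\subsection{Two Estimates for Polynomials}
The next two lemmas provide conditions (iii) and (ii) for Theorem~\ref{thm:deriv}. Throughout, $u\sim U[-1,1]$.

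\begin{lemma}\label{lem:large}
If $\deg p\le D$ and $|p'(0)|>2D$, then $\PP(|p(u)|>1)\ge1/(16D)$.
\end{lemma}

\begin{proof}
Let $E=\{y\in[-1,1]:|p(y)|>1\}$. For $h\in[1/2,1]$, inequality \eqref{eq:riesz} applied to $p(h\sin\theta)$ gives an index $j$ with $h\sin\theta_j\in E$. Integrating over $h$,
\[
\frac12\le\int_E\sum_{j=1}^{2D}\frac{\mathbf 1\{y/\sin\theta_j\in[1/2,1]\}}{|\sin\theta_j|}\,dy.
\]
If $j$ contributes at $y$, then $\sin\theta_j$ has the sign of $y$ and $|y|\le|\sin\theta_j|\le2|y|$. The distance from $\theta_j$ to $\pi\mathbb Z$ is then at most $\pi|y|$, and it is a positive integer multiple of $\pi/(2D)$. So at most $4D|y|$ indices contribute, each at most $1/|y|$. It follows that $|E|\ge1/(8D)$.
\end{proof}

For the rest of this section let
\[
Y=Y(u)=D^{-1/2}\big(\Ch_0(u),\dots,\Ch_{D-1}(u)\big),\qquad
p_\xi(u)=\ip\xi{Y(u)},\qquad a=\frac nD,\qquad\rho=\frac n{D^2}.
\]

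\begin{lemma}\label{lem:integral}
If $\rho\ge C$ and $\eta=e^{-a/1000}$, then $\int\widehat Ke^{-n\psi/56}\,d\xi\le(C/\sqrt a)^D$.
\end{lemma}

\begin{proof}
Suppose that $\{|p|>1\}\cap[-1,1]$ has measure $s\le1$, where $\deg p\le D$. Since $\Ch_D(y)\le(y+\sqrt{y^2-1})^D$ for $y\ge1$, inequality \eqref{eq:remez} gives
\[
\norm p\le\Big(\frac{\sqrt2+\sqrt s}{\sqrt2-\sqrt s}\Big)^D\le e^{2D\sqrt s}.
\]
Therefore
\begin{equation}\label{eq:shell}
\norm{p_\xi}\ge e^t\quad\Longrightarrow\quad n\psi(\xi)\ge\rho t^2/8\qquad(0\le t\le D).
\end{equation}
In particular, the region $\norm{p_\xi}>e^D$ contributes at most $(2\pi/\eta)^De^{-aD/448}\le a^{-D/2}$.

On the remaining region we use values of $p_\xi$ as coordinates. Draw $\beta$ uniformly from $[\pi/4,3\pi/4]$. For $j\in[D]$, let $\vartheta_j$ be the solution of $\cos(D\vartheta_j)=\cos\beta$ in $((j-1)\pi/D,j\pi/D)$. It is uniform on the middle half of that interval. There $\sin\vartheta_j\ge j^*/(2D)$, where $j^*=\min\{j,D+1-j\}$. Put $y_j=p_\xi(\cos\vartheta_j)$. From $\psi(\xi)=\frac12\int_0^\pi\min\{1,p_\xi(\cos\theta)^2\}\sin\theta\,d\theta$ we obtain
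\[
\frac{n\psi(\xi)}{112}\ge\E_\beta\sum_{j=1}^D\mu_j\min\{1,y_j^2\},\qquad\mu_j=\frac{\rho j^*}{336}.
\]
By Jensen's inequality,
\begin{equation}\label{eq:jensen}
e^{-n\psi(\xi)/112}\le\E_\beta\prod_{j=1}^De^{-\mu_j\min\{1,y_j^2\}}.
\end{equation}

The points $\cos\vartheta_j$ are the roots of the monic polynomial $Q=2^{1-D}(\Ch_D-\cos\beta)$, and
\[
|Q'(\cos\vartheta_j)|=2^{1-D}D\,\frac{\sin\beta}{\sin\vartheta_j}\ge\frac{2^{1-D}D}{\sqrt2}.
\]
For $k\ge1$ the leading coefficient of $\Ch_k$ is $2^{k-1}$. By the Vandermonde formula, the linear map $\xi\mapsto(y_j)$ thus has absolute determinant
\[
D^{-D/2}\,2^{(D-1)(D-2)/2}\prod_j|Q'(\cos\vartheta_j)|^{1/2}\ge2^{1-5D/4}\ge3^{-D}.
\]

Let $t\ge1$ be an integer. If $\rho\ge672$, then $\mu_j/2\ge j^*$. Using $\sqrt\mu\,e^{-\mu/2}\le1$,
\[
\int_{-e^t}^{e^t}e^{-\mu_j\min\{1,y^2\}}\,dy\le\sqrt{\pi/\mu_j}+2e^{t-\mu_j}\le4\mu_j^{-1/2}e^{(t-j^*)_+}.
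\]
Each value of $j^*$ occurs at most twice. Hence $\sum_j(t-j^*)_+\le t(t-1)$ and $\prod_jj^*\ge D!/2^D\ge(D/2e)^D$. Integrating \eqref{eq:jensen} and changing variables yields
\[
\int_{\norm{p_\xi}\le e^t}e^{-n\psi/112}\,d\xi\le(C/\sqrt a)^De^{t(t-1)}.
\]
Finally, split $\{\norm{p_\xi}\le e^D\}$ into $\{\norm{p_\xi}\le e\}$ and the shells $\{e^{t-1}<\norm{p_\xi}\le e^t\}$ for $2\le t\le D$. Apply \eqref{eq:shell} to one half of the exponent $n\psi/56$ and the last display to the other half. The total is at most
\[
(C/\sqrt a)^D\sum_{t\ge1}e^{t(t-1)-\rho(t-1)^2/896},
\]
and the series is at most $2$ for large $\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deriv}}
We apply Lemma~\ref{lem:segment} with
\[
B=\frac a{16C_0},\qquad R=a,\qquad\eta=e^{-a/1000},\qquad z=\frac B{2D}\,Y'(0),
\]
taking $\rho$ larger than a suitable absolute constant.

For (i), note that $\norm Y_2\le1$. For a unit vector $\xi$, orthogonality of the cosines gives
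\[
\E p_\xi(u)^2\le\frac12\int_0^\pi p_\xi(\cos\theta)^2\,d\theta\le\frac2D .
\]
Bernstein's inequality yields $\PP(\ip\xi{X_{[n]}}>a/2)\le e^{-a/20}$. A $1/2$-net of the sphere with at most $5^D$ points then gives $\PP(\norm{X_{[n]}}_2>a)\le5^De^{-a/20}\le e^{-B}$.

For (ii), we have $V\le(5a/\sqrt D)^D$. By Lemma~\ref{lem:integral}, the left side of (ii) is at most $(C\sqrt\rho)^D\le e^{\rho D/(16C_0)}=e^B$.

For (iii), the inequality $|\ip\xi z|>B$ means that $|p_\xi'(0)|>2D$. Lemma~\ref{lem:large} gives $n\psi(\xi)\ge a/16=C_0B$.

So, with probability at least $1-8e^{-B}$, every $|w|\le\rho/(32C_0)$ admits $S$ with $\norm{X_S-wY'(0)}_\infty\le4\eta$. Every polynomial $p$ of degree less than $D$ equals some $p_\xi$. Its Chebyshev coefficients are at most $2\norm p$ in modulus, so $\norm\xi_1\le2D^{3/2}\norm p$. Taking the inner product with $\xi$ bounds the error by $8D^{3/2}\eta\norm p\le e^{-ca}\norm p$, because $D\le a$. \qed

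\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:block}}\label{app:block}
We assume that $\lambda$ is large in terms of $\phi_0$. Surplus indices can always be left out of $S$.

\paragraph{Event (B).}
Let $Y=\phi_0(\sigma b)/\sigma$ with $b\sim U[-1,1]$. Then $|Y|\le e^{2\lambda}$. Moreover, $\PP(|Y|\ge\tau)\ge\tau$ for some $\tau>0$ that depends only on $\phi_0$. For $\sigma=1$ this holds by continuity. In case (a) it holds because $|dY/db|\ge|\phi_0'(0)|/2$ on a neighborhood of $b=0$ that does not depend on $\sigma$. Apply Corollary~\ref{cor:crude} with $D=z=1$, $\kappa=\tau$, and $2\lambda$ in place of $\lambda$.

\paragraph{Event (W), case (a).}
Choose $h\in(0,1]$ such that $\phi_0$ extends analytically to the disc $|y|\le8h$, with modulus at most $M_0$. Put
\[
D=\Big\lceil\frac{4\lambda}{\log(4/\sigma)}\Big\rceil,\qquad n'=\lceil C_1D\lambda\rceil.
\]
Then $2\le D\le4\lambda$ and $n'=O(n_*(\lambda))$ for fixed $C_1$. By the Chernoff bound, at least $2n'$ out of $\lceil4n'/h\rceil$ indices have $|u_s|\le h$, except with probability $e^{-n'/2}$. Keep the first $2n'$ of them. For these, the variables $u_s/h$ and $v_s$ are independent and uniform on $[-1,1]$.

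For $|x|\le2$, let $p_x$ be the Taylor polynomial of degree $D-1$ of $y\mapsto\phi_0(\sigma hxy)$. Cauchy's estimates give
\[
\norm{p_x}\le2M_0,\qquad
\max_{|y|\le1}|p_x(y)-\phi_0(\sigma hxy)|\le2M_0(\sigma/4)^D\le2M_0e^{-4\lambda}.
\]
Also $p_x'(0)=\sigma h\phi_0'(0)x$. We have $n'/D^2\ge C_1/4$ and $n'/D\ge C_1\lambda$. For large $C_1$, Theorem~\ref{thm:deriv} therefore applies to all coefficients $w/(h\phi_0'(0))$ with $|w|\le1$. Its precision is $e^{-3\lambda}$ and its failure probability is at most $8e^{-3\lambda}$. The resulting $S$ does not depend on $x$, and
\[
\Big|\sum_{s\in S}\frac{v_s}\sigma\phi_0(\sigma u_sx)-wx\Big|
\le\frac{2M_0}\sigma\big(e^{-3\lambda}+2n'e^{-4\lambda}\big)\le e^{-\lambda}.
\]

\paragraph{Event (W), cases (b) and (c).}
Choose $b_0$ in the given subinterval with $\phi_0'(b_0)\ne0$. Choose $h,\tau>0$ so small that three conditions hold: $[b_0-12h,b_0+12h]$ lies in that subinterval; $\phi_0$ extends analytically to $|y-b_0|\le12h$; and $|\phi_0'|\ge2\tau$ on $[b_0-h,b_0+h]$.

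In case (b), let $P$ be the given polynomial and $D=1+\deg P$. In case (c), let $D=\lceil\lambda\rceil$ and let $P$ be the Taylor polynomial of $\phi_0$ at $b_0$ of degree $D-1$. On the disc $|y-b_0|\le3h$ we have $|P|\le C$. There, $P$ differs from the extension of $\phi_0$ by $0$ in case (b) and by at most $C4^{-\lambda}$ in case (c). Hence $|P'|\ge\tau$ on $[b_0-h,b_0+h]$.

If $|u|\le h$ and $|b-b_0|\le h$, let $Y(u,b)\in\R^D$ be the coefficient vector of the polynomial $x\mapsto P(ux+b)$. Otherwise let $Y=0$; indices of this kind are omitted from $S$. By Cauchy's estimates, $\norm Y_\infty\le C$. Let $z$ be the coefficient vector of the polynomial $x$.

Fix $b$ with $|b-b_0|\le h$. On $[-1,1]$, the function $p(y)=\ip\xi{Y(hy,b)}$ is a polynomial of degree less than $D$, and $p'(0)=hP'(b)\ip\xi z$. By Lemma~\ref{lem:large},
\[
\psi(\xi)\ge\frac{h^2}{16D}\qquad\text{whenever}\quad|\ip\xi z|>\frac{2D}{h\tau}.
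\]
So Corollary~\ref{cor:crude} applies with $2\lambda$ in place of $\lambda$ and with $O(D^2\lambda)=O(n_*(\lambda))$ samples. It gives $S$ for which all coefficients of $\sum_{s\in S}v_sP(u_sx+b_s)-wx$ are at most $e^{-2\lambda}$ in modulus. For $|x|\le2$, the error in (W) is then at most $2^De^{-2\lambda}+C\lambda^34^{-\lambda}\le e^{-\lambda}$.

\paragraph{Event (W), case (d).}
Here we select $S$ at random. As $\phi_0$ is not constant on $(-1,1)$, there is a smooth function $\chi$ with compact support in $(-1,1)$ such that $|\chi|\le1$ and $\int\phi_0\chi'\ne0$. The function $\Phi(y)=\E[\chi(b)\phi_0(y+b)]$ is smooth, and $\Phi'(0)\ne0$. Put
\[
h=e^{-\lambda},\qquad n=\Big\lceil\frac8{h^{10}|\Phi'(0)|}\Big\rceil,\qquad
\alpha=\frac{8w}{nh^{10}\Phi'(0)}\in[-1,1].
\]
Call $s$ eligible if $|u_s|\le h$, $|v_s|\le h^4$ and $\alpha u_sv_s\chi(b_s)>0$. Include each eligible $s$ independently with probability $|\alpha\chi(b_s)|$. The sum in (W) has expectation
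\[
n\,\frac{\alpha h^8}4\cdot\frac12\int_0^h\big(\Phi(ux)-\Phi(-ux)\big)\,du=wx+O(h^2).
\]
Its terms are independent and of size $O(h^4)$, and each is nonzero with probability at most $h^5$. Its variance is thus $O(h^3)$. By Bernstein's inequality, it deviates from its mean by more than $h/2$ with probability at most $2e^{-c/h}$.

Take a union bound over a grid of mesh $h^7$ in $(w,x)$, with one subset for each grid value of $w$. The failure probability is $O(h^{-14}e^{-c/h})\le h$. Each sum is $O(h^{-5})$-Lipschitz in $x$. Rounding $(w,x)$ to the grid therefore gives error $h/2+O(h^2)\le h$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Put $\lambda=C_1\Lambda$, with a large constant $C_1$ fixed below. The hypothesis on $n$ lets us use Theorem~\ref{thm:block} at this $\lambda$. After disconnecting surplus copies, we may assume that $m=\lceil C\lambda\rceil$, with $C$ from Corollary~\ref{cor:crude}.

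\emph{Removing biases.} Fix $\beta\in[-1,1]$ with $\gamma=\phi(\beta)\ne0$. Add to every target layer $l\ge1$ a channel $0$ with zero weights and bias $\beta$. Identity connections act on this channel too, while skip filters ignore it. Its value is then a constant $r_l\gamma$, with an integer $r_l\ge1$. By induction on \eqref{eq:net}, all entries of the extended target are bounded in modulus by $A=\prod_l(CN_l)\le e^{C\Lambda}$, and we may take $A\ge1$.

In each layer $l\ge2$, replace every bias $b$ by the weight $b/(r_{l-1}\gamma)$ on tap $q_0$ of channel $0$. This changes no values. All weights now have modulus at most $z=\max\{1,1/|\gamma|\}$, and the formula for each channel of layer $l$ has at most $N_l$ terms.

\emph{The first two source layers.} Divide layer 1 into blocks $0,\dots,c_0$ of size $n$. A channel of block $j\ge1$ keeps only its weight from input $j$ and, if $\iota=1$, its bias. A channel of block $0$ keeps only its bias.

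Consider a channel $(i,s)$ of layer 2. For each $j\ge1$ and each tap $q$, apply (W) to the $n$ weights from block $j$ at tap $q$. This reproduces $W^{(1)}_{ijq}\mathcal S_qx^{(0)}_j$ up to $e^{-\lambda}$. Where the tap returns padding, both expressions are zero. Apply (B) to tap $q_0$ of block $0$ to reproduce the bias.

\emph{Later layers.} Let $l\ge2$, and consider a channel $(i,s)$ of source layer $l+1$. Let $w\,\mathcal S_qx^{(k)}_j$ be a term of target channel $i$, coming from an ordinary filter or a skip filter. The source has $m$ independent uniform weights $v_{s'}$ that connect the copies $(j,s')$ to $(i,s)$ through the corresponding tap. Apply Corollary~\ref{cor:crude} with $D=Y=\kappa=1$. With probability at least $1-e^{-\lambda}$, every $|w|\le z$ is within $e^{-\lambda}$ of a subset sum of these weights. We keep that subset. Identity connections join channels with equal labels, as required. All weights that have not been selected are pruned.

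\emph{Probability.} We have used at most $2m\sum_lN_l\le2me^\Lambda$ events, and none of them depends on the target parameters. By the union bound they all hold, except with probability $2me^{\Lambda-\lambda}$. For large $C_1$ this is at most $e^{-\Lambda}\le\delta$.

\emph{Error.} Let $e_l$ be the largest error of any copy of any channel in target layers $1,\dots,l$, over all inputs and positions, and let $e_0=0$. Different copies can carry different errors, so we bound the error of one term by $Ae^{-\lambda}+me_{l-1}$. Thus
\[
e_l\le(T+1)N_l\big(Ae^{-\lambda}+me_{l-1}\big),
\qquad\text{and so}\qquad
e_L\le Ae^{-\lambda}\prod_{l=1}^L2(T+1)mN_l .
\]
Since $L\le2\Lambda$ and $\log y\le\sqrt y$,
\[
L\log m=L\log L+L\log(m/L)\le\Lambda+\sqrt{Lm}\le C\sqrt{C_1}\,\Lambda .
\]
Hence $\log e_L\le(C+C\sqrt{C_1}-C_1)\Lambda$, where $C$ does not depend on $C_1$. For large $C_1$ we obtain $e_L\le e^{-\Lambda}\le\epsilon$. \qed

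\paragraph{Other distributions.}
For $\sigma=1$, the law $U[-1,1]$ can be replaced by any law with density at least $\alpha/2>0$ on $[-1,1]$, such as the standard normal law. Such a law is a mixture in which $U[-1,1]$ has weight $\alpha$. In each subset sum problem, keep only the indices whose parameters, at most three, all come from the uniform component. By the Chernoff bound, enlarging the blocks by a factor $O(\alpha^{-3})$ leaves enough indices, except with probability $e^{-\lambda}$. The rest of the proof is unchanged, with constants that also depend on $\alpha$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Write $\ell=\log(1/\epsilon)$, so that $n\le\ell^2$. We take first $c$ and then $\epsilon_0$ sufficiently small.

\emph{Reduction to Taylor coefficients.} Up to an additive constant, the output preactivation of a subnetwork is determined by a \emph{pattern}. A pattern consists of the set $S$ of neurons that keep both of their weights, together with the choice of which of them keep their bias. We put $b_i=0$ for a pruned bias. There are at most $(2en/s)^s$ patterns with $|S|=s\ge1$.

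The inverse of $\phi$ is Lipschitz near $\phi([-1/2,1/2])$. For tanh, an $\epsilon$-approximation therefore implies $|g|\le C\epsilon$ on $[-1,1]$, where
\[
g(x)=\sum_{i\in S}\frac{v_i}\sigma\big[\tanh(\sigma(u_ix+b_i))-\tanh(\sigma b_i)\big]-\omega x,\qquad\omega=\tfrac12 .
\]
The sigmoid equals $(1+\tanh(y/2))/2$. It leads to the same statement with $\omega=2$ and with $\sigma/2$ in place of $\sigma$, which affects only constants.

As $|\tanh y|\le2$ for $|\operatorname{Im}y|\le1$, the function $g$ is analytic and bounded by $Cn/\sigma$ on the closed unit disc. The two-constants theorem \citep[Sec.~4.3]{ransford} bounds $\log|g|$ in a half disc by the average of its boundary bounds under harmonic measure. At points with $|x|\le1/4$, the arc has harmonic measure at most $\frac4\pi\arctan\frac14<\frac12$. At these points, then, $|g|\le C\sqrt{\epsilon n/\sigma}\le\epsilon^{1/3}$. By Cauchy's estimates, the Taylor coefficients of $g$ satisfy
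\begin{equation}\label{eq:taylor}
|g_k|\le4^k\epsilon^{1/3}\qquad(k\ge1).
\end{equation}
Explicitly,
\[
g_k=\sum_{i\in S}v_ia_k(u_i,b_i)-\omega\mathbf 1\{k=1\},\qquad
a_k(u,b)=\sigma^{k-1}u^k\,\frac{\tanh^{(k)}(\sigma b)}{k!}.
\]
In particular, $S$ is not empty. Fix a pattern of size $s$, and put $\eta=(s/(10^4n))^2$.

\emph{The coefficients are rarely small.} A monic polynomial $Q$ of degree $k$ has $\norm Q\ge2^{1-k}$ by Chebyshev's theorem. With \eqref{eq:remez}, this gives
\begin{equation}\label{eq:monic}
\big|\{y\in[-1,1]:|Q(y)|\le t^k\}\big|\le16t\qquad(t>0).
\end{equation}
By induction from $\tanh'=1-\tanh^2$, the function $(-1)^k\tanh^{(k)}/k!$ is a monic polynomial of degree $k+1$ in $\tanh$. If the bias is kept, $\tanh(\sigma b)$ has density at most $1.2/\sigma$. So \eqref{eq:monic} shows that
\begin{equation}\label{eq:coef}
|\tanh^{(k)}(\sigma b)|/k!\ge(\sigma\eta)^{k+1}
\end{equation}
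except with probability $20\eta$. If the bias is pruned, \eqref{eq:coef} always holds for odd $k$. Indeed, the partial fraction expansion of tanh gives
\[
|\tanh^{(k)}(0)|/k!=2(2/\pi)^{k+1}\sum_{j\ge0}(2j+1)^{-k-1}.
\]

\emph{A large minor.} Reveal the pairs $(u_i,b_i)$, $i\in S$, one at a time, and accept some of the indices as follows. Suppose that $i_1,\dots,i_{j-1}$ have been accepted, and let
\[
\Delta_{j-1}=\det\big[a_{2p-1}(u_{i_q},b_{i_q})\big]_{p,q<j},\qquad\Delta_0=1.
\]
Accept the next index $i$ as $i_j$ if this makes $|\Delta_j|\ge(\sigma\eta)^{4j-1}|\Delta_{j-1}|$.

As a function of $u_i$, the determinant $\Delta_j$ is a polynomial of degree at most $k=2j-1$. Its coefficient of $u_i^k$ is $\Delta_{j-1}\sigma^{k-1}\tanh^{(k)}(\sigma b_i)/k!$. Apply \eqref{eq:coef} to $b_i$ and then \eqref{eq:monic} to $u_i$. With conditional probability at least $1-28\eta$,
\[
|\Delta_j/\Delta_{j-1}|\ge\sigma^{k-1}(\sigma\eta)^{k+1}\eta^k\ge(\sigma\eta)^{4j-1}.
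\]
Thus the probability of $s/2$ or more rejections is at most $2^s(28\eta)^{s/2}$. Summed over all patterns, this is at most
\begin{equation}\label{eq:first}
\sum_{s\ge1}\big(4e\sqrt{28}\cdot10^{-4}\big)^s<0.006 .
\end{equation}

\emph{The outer weights.} Suppose now that at least $\lceil s/2\rceil$ indices are accepted. Put
\[
H=\log\frac2{\sigma\eta},\qquad r=\min\Big\{\Big\lceil\frac s2\Big\rceil,\Big\lfloor\frac\ell{24H}\Big\rfloor\Big\}.
\]
The hypotheses on $\sigma$ and $n$ give $H\le\ell/24$, so $r\ge1$. Also $|\Delta_r|\ge(\sigma\eta)^{4r^2}$. Acceptance did not involve the $v_i$. Condition on everything except $v_{i_1},\dots,v_{i_r}$. The vector $(g_1,g_3,\dots,g_{2r-1})$ then has density at most $2^{-r}/|\Delta_r|$. Hence \eqref{eq:taylor} has conditional probability at most
\[
4^{r^2}\epsilon^{r/3}/|\Delta_r|\le e^{4Hr^2-r\ell/3}\le e^{-r\ell/6}.
\]

We claim that $s\log(2en/s)\le r\ell/12$, so that there are at most $e^{r\ell/12}$ patterns of size $s$. If $r=\lceil s/2\rceil$, this follows from $\log(2en)\le\ell/24$. Otherwise $r\ge\ell/(48H)$. We have $H\le C\log(e/\sigma)\log(2en/s)$ and $s\log^2(2en/s)\le Cn$. Therefore
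\[
sH\log(2en/s)\le Cn\log(e/\sigma)\le Cc\,\ell^2\le\ell^2/576,
\]
which proves the claim in this case too.

A union bound over all patterns and sizes now adds at most $ne^{-\ell/12}\le0.004$ to \eqref{eq:first}. So an $\epsilon$-approximating subnetwork exists with probability at most $0.01$. \qed

\end{document}
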